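\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\Acts}{\mathit{Acts}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\rat}{\mathtt{rat}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\vin}{\mathit{in}}
\newcommand{\vout}{\mathit{out}}
\newcommand{\first}{\triangleright}
\newcommand{\last}{\triangleleft}

\title{Rationalizable Strategies in Deterministic Concurrent Games\\ with Observed Actions:\\
Decidable for Win--Lose LTL Goals, Undecidable with Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy is rationalizable if it can be played when it is common belief that all agents maximize expected payoff. We study this notion for perfect recall strategies in finite deterministic concurrent environments in which actions are observed. Beliefs are arbitrary, possibly correlated, probability measures. If each agent wins or loses according to an LTL goal, then the rationalizable outcomes form an $\omega$-regular language, although iterated elimination of strategies need not terminate. It is then 2EXPTIME-complete to decide whether a given finite memory strategy is rationalizable, or whether all rationalizable outcomes satisfy an LTL formula. If plays may also be drawn, it is undecidable whether a given memoryless strategy is rationalizable, already for two agents. Hence, on these environments, epistemic strategy logic with a rationalizability predicate has a decidable model checking problem for two payoff values and an undecidable one for three.
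\end{abstract}

\section{Introduction}

Verification of strategic agents usually assumes that they play an equilibrium, so that each agent is correct about the strategies of the others. Epistemic game theory starts from a weaker assumption: each agent maximizes its expected payoff, believes that the others do so, believes that they believe this, and so on. The strategies consistent with this assumption are the \emph{rationalizable} ones \cite{Bernheim,Pearce,BD,TW}. In a finite game they can be computed by repeatedly removing strategies that are not best responses.

Huang and van der Meyden \cite{HM} give a setting in which such assumptions can be stated about reactive systems. Their epistemic strategy logic ESL treats the strategy of each agent as the local state of an additional agent, so that strategies become objects of knowledge. They observe that common knowledge relative to strategies is a greatest fixpoint over the space of strategies. Their strategies are memoryless, and they close by proposing the study of perfect recall strategies, as used in Strategy Logic \cite{CHP,MMV}. The present paper follows that proposal for the fixpoint that defines rationalizability. With perfect recall, this fixpoint ranges over uncountable sets of strategies, each step quantifies over probability measures on those sets, and the iteration may be infinite. We know of no earlier decidability or undecidability result for it.

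We work in finite deterministic concurrent environments with observed actions, and show that decidability depends on the number of payoff values. With two values, given by LTL goals, rationalizability of a finite memory strategy is 2EXPTIME-complete for any number of agents with correlated beliefs, and so is verification of the rationalizable outcomes (Theorem~\ref{thm:two}). With the three values $-1,0,1$, rationalizability of a memoryless strategy is undecidable for two agents (Theorem~\ref{thm:three}). The games in the second result have no chance moves and no hidden state, and the agents use pure strategies. The undecidable computation takes place in one agent's belief about what the other would do at histories that are never reached.

\subsection{A temporal epistemic logic with rationality}

Let $\Ags$ be a set of $n\geq 2$ agents. Following \cite{HM}, a \emph{global state} has one component for each index in $\{e\}\cup\Ags\cup\{\sigma(i)\mid i\in\Ags\}$. These are the state of the environment, the observations of the agents, and their strategies. A \emph{run} is an infinite sequence of global states, and a \emph{point} is a run together with a time. We add atoms $\rat_i$ to ESL, obtaining the language
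\[
\phi ::= p \mid \rat_i \mid \neg\phi \mid \phi\lor\phi \mid A\phi \mid \bigcirc\phi \mid \phi\, U\phi \mid \exists x.\phi \mid \mathtt{e}_j(x) \mid D_G\phi \mid C_G\phi ,
\]
where $p$ is a proposition, $i$ an agent, $j$ an index and $G$ a set of indices. The temporal operators are those of CTL$^*$. The variable $x$ ranges over the global states that occur in the system, and $\mathtt{e}_j(x)$ holds if $x$ and the current global state have the same component $j$. Write $\sim_j$ for agreement of two points on component $j$. Then $D_G$ quantifies universally along $\bigcap_{j\in G}\sim_j$, so that $D_\emptyset$ ranges over all points, and $C_G$ does so along the reflexive transitive closure of $\bigcup_{j\in G}\sim_j$. The atom $\rat_i$ says that the current strategy of $i$ is rationalizable, in the sense defined next.

\subsection{Strategic Environments}

An \emph{environment} has a finite set $S$ of states, labelled with propositions and observations, and an initial state $s_0$. At state $s$, agent $i$ has a finite nonempty set $\Acts_i(s)$ of actions. Each joint action $a\in\Acts(s)=\prod_i\Acts_i(s)$ leads to a single successor $sa$. Transitions are listed explicitly.

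A \emph{history} is a finite sequence of joint actions that can be executed from $s_0$, and a \emph{play} is an infinite one. A \emph{strategy} of $i$ maps each history to an available action of $i$. Thus strategies have perfect recall and see all past actions; the observations matter only to the knowledge operators. A strategy is \emph{memoryless} if it depends only on the current state, and has \emph{finite memory} if it is computed by a finite transducer. We write $\Sigma_i$ for the set of strategies of $i$. For a family $Z=(Z_i)_{i\in\Ags}$ with $Z_i\subseteq\Sigma_i$, we put $Z_{-i}=\prod_{j\neq i}Z_j$.

A history or play is \emph{compatible} with a strategy if the agent follows that strategy throughout it. It is compatible with a tuple of strategies if it is compatible with each of them. A full profile is compatible with exactly one play, its \emph{outcome}.

A \emph{game} is an environment together with a payoff function $u_i$ on plays for each agent. Each $u_i$ takes finitely many rational values, and each of its level sets is given by an LTL formula on the sequence of states. The game is \emph{win--lose} if each $u_i$ is the indicator function of a set $W_i$, the \emph{goal} of $i$. Positive affine changes of payoffs will not matter, so this covers all games with at most two values per agent.

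A \emph{belief} of $i$ is a Borel probability measure on $\Sigma_{-i}$, with the product topology. It may correlate the other agents. It is a belief \emph{on} $Z_{-i}$ if $Z_{-i}$ contains a Borel set of measure $1$. A strategy is a \emph{best response} to a belief if no strategy in $\Sigma_i$ has a greater expected payoff. Let $\BR(Z)_i$ be the set of best responses to beliefs on $Z_{-i}$. The operator $\BR$ is monotone. Its greatest fixpoint $R$, which is the largest family with $R\subseteq\BR(R)$, is the family of \emph{rationalizable} strategies. The strategies surviving $k$ rounds of elimination form the family $R^k=\BR^k(\Sigma)\supseteq R$. A \emph{rationalizable outcome} is the outcome of a profile in $\prod_iR_i$.

The \emph{strategy space} of a game has one run for each profile $\alpha$. This run follows the outcome of $\alpha$ and has $\alpha_i$ as its component $\sigma(i)$ at all times. The atom $\rat_i$ holds on it if $\alpha_i\in R_i$.

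\section{Applications}\label{sec:app}

The basic verification question is whether an LTL property $\psi$ follows from common belief in rationality. It asks whether $(\bigwedge_i\rat_i)\Rightarrow\psi$ holds at the start of every run. A synthesis question is expressed by
\[
\neg D_\emptyset\neg D_{\{\sigma(1)\}}\Bigl(\bigwedge_{j\neq1}\rat_j\Rightarrow\mathtt{safe}\Bigr),
\]
which says that some strategy of agent 1 maintains $\mathtt{safe}$ against all rationalizable strategies of the others. The security example of \cite{HM} concerns an attacker who knows the strategy of a merchant. An attacker $a$ who knows only that the strategy of the merchant $m$ is rationalizable can deduce $p$ when $D_{\{a,\sigma(a)\}}(\rat_m\Rightarrow p)$ holds.

One can also ask whether a prescribed memoryless protocol $\alpha$ for agent 1 is rationalizable. Add a bit $\mathtt{dev}$ to the state, recording whether the last action of agent 1 differed from that of $\alpha$. A strategy satisfies $D_{\{\sigma(1)\}}\neg\mathtt{dev}$ exactly when it has the same compatible plays as $\alpha$, in which case it has the same payoffs. So $\alpha$ is rationalizable iff the following holds at the start of every run:
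\begin{equation}\label{eq:fixed}
(D_{\{\sigma(1)\}}\neg\mathtt{dev})\Rightarrow\rat_1 .
\end{equation}

Two win--lose examples show what an algorithm has to handle. In the first, two agents take turns, and the agent to move may stop the game. An agent loses if it stops the game, and wins otherwise. Planning to stop at time $t$ is a best response only to a belief that the other agent stops earlier. Round $k$ therefore removes just the strategies that first stop at time $k-1$, and no $R^k$ equals $R$.

In the second example, agent 1 may resign at the start. Otherwise both agents announce a bit at every step, and agent 1 wins if the bits always agree. Agent 2 wins every play. Resigning is a best response to the belief that the bits of agent 2 are independent and fair, so it is rationalizable. It is not a best response to any belief with countable support. Thus probabilistic beliefs matter even with two payoff values.

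\section{Model Checking}

The model checking problem asks, given a game and a sentence, whether the sentence holds at time $0$ of every run of the strategy space. All statements in this section concern games as defined above: deterministic, with observed actions and perfect recall.

\begin{theorem}\label{thm:two}
Given a win--lose game with LTL goals, one can compute in doubly exponential time a set $F\subseteq\Ags$ and a deterministic $\omega$-automaton for the set $P$ of rationalizable outcomes, such that
\[
R_i=\begin{cases}
\Sigma_i & \text{if } i\in F,\\
\{\alpha\in\Sigma_i\mid \alpha\text{ is compatible with a play in }P\cap W_i\} & \text{if } i\notin F.
\end{cases}
\]
For such games, it is 2EXPTIME-complete to decide whether a given finite memory strategy is rationalizable, and to decide whether all rationalizable outcomes satisfy a given LTL formula.
\end{theorem}

\begin{theorem}\label{thm:three}
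It is undecidable whether a given memoryless strategy is rationalizable in a given game with two agents and payoffs in $\{-1,0,1\}$. This holds even if payoffs are determined by the absorbing state reached, with payoff $-1$ when none is reached.
\end{theorem}

\begin{corollary}\label{cor:mc}
Model checking ESL with the atoms $\rat_i$ is decidable for win--lose games. For games with two agents and three payoff values it is undecidable, already for the fixed sentence \eqref{eq:fixed}.
\end{corollary}

We prove Theorem~\ref{thm:two} in Sections~\ref{sec:aut} and~\ref{sec:hopeless}, Theorem~\ref{thm:three} in Sections~\ref{sec:game} and~\ref{sec:correct}, and the corollary in Section~\ref{sec:cor}.

\subsection{An automaton for the outcomes}\label{sec:aut}

Fix a win--lose game. Replace the environment by its product with deterministic parity automata for the goals \cite{Piterman}. This gives doubly exponentially many states and exponentially many priorities, and does not change histories or strategies. Each $W_i$ is now a parity condition. It therefore applies to plays from any state, and is unaffected by finite prefixes. We use the fact that the existence of a path satisfying a conjunction of parity conditions in a finite graph is decidable in polynomial time, since it is a Streett emptiness problem \cite{EL}.

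Call a belief of $i$ \emph{hopeless} if every strategy of $i$ wins against it with probability $0$. Then
\begin{equation}\label{eq:br}
\alpha\in\BR(Z)_i\iff
\begin{array}{l}
\alpha\text{ wins against some profile in }Z_{-i},\text{ or}\\
i\text{ has a hopeless belief on }Z_{-i}.
\end{array}
\end{equation}
Indeed, a strategy is a best response to any profile it wins against, and to any hopeless belief. If it wins against no profile in $Z_{-i}$, its expected payoff is $0$, which is optimal only for a hopeless belief.

For $F\subseteq\Ags$, let $R[F]$ be the largest family such that, for each $i\notin F$, every strategy in $R[F]_i$ wins against some profile in $R[F]_{-i}$. In particular $R[F]_i=\Sigma_i$ for $i\in F$. Call $F$ \emph{supported} if every $i\in F$ has a hopeless belief on $R[F]_{-i}$.

\begin{lemma}\label{lem:F}
There is a largest supported set $F$, and $R=R[F]$ for this set.
\end{lemma}

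\begin{proof}
Let $F$ be the set of agents $i$ that have a hopeless belief on $R_{-i}$. By \eqref{eq:br} we have $R\subseteq R[F]$, so $F$ is supported. If $F'$ is any supported set, then $R[F']\subseteq\BR(R[F'])$ by \eqref{eq:br}. Hence $R[F']\subseteq R$, and so $F'\subseteq F$.
\end{proof}

For plays $\rho,\tau$ from the same state, write $\rho\approx_i\tau$ if some strategy of $i$ is compatible with both. Since actions are observed, this means that $\rho=\tau$, or that the first joint actions on which they differ contain the same action of $i$. For $K\subseteq\Ags$, a set $X$ of plays from $s$ is \emph{$K$-closed} if for all $\rho\in X$ and $i\notin K$ there is $\tau\in X\cap W_i$ with $\tau\approx_i\rho$. Unions of $K$-closed sets are $K$-closed. Let $P(s,K)$ be the largest $K$-closed set of plays from $s$.

\begin{lemma}\label{lem:plays}
The outcomes of profiles from $R[F]$ are exactly the plays in $P(s_0,F)$. For $i\notin F$, the set $R[F]_i$ consists of the strategies compatible with a play in $P(s_0,F)\cap W_i$.
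\end{lemma}

\begin{proof}
Let $X$ be the set of outcomes. For $i\notin F$, each strategy in $R[F]_i$ is compatible with a play in $X\cap W_i$. So $X$ is $F$-closed and $X\subseteq P(s_0,F)$. This gives one inclusion of each claim.

For the converse, let $Z_i$ be the set described in the lemma if $i\notin F$, and $\Sigma_i$ otherwise. By closure, each play in $P(s_0,F)$ is compatible with a member of every $Z_i$, so it is the outcome of a profile from $Z$. If $\alpha\in Z_i$ is compatible with $\tau\in P(s_0,F)\cap W_i$, then $\alpha$ wins against the other components of such a profile for $\tau$. Hence $Z\subseteq R[F]$ and $P(s_0,F)\subseteq X$.
\end{proof}

The automaton will record the agents whose behaviour is already justified by a win on some other branch. A \emph{table} is a function $\delta$ that assigns to $s\in S$, $K\subseteq\Ags$ and $a\in\Acts(s)$ a set of agents $\delta(s,K,a)\supseteq K$, monotonically in $K$. It defines a deterministic automaton with transitions
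\[
(s,K)\xrightarrow{\ a\ }(sa,\delta(s,K,a)).
\]
A play is accepted if each agent either wins it or eventually belongs to the second component. Let $L_\delta(s,K)$ be the language accepted from $(s,K)$. It grows with $K$, and with $\delta$ in the pointwise order.

\begin{lemma}\label{lem:aut}
There is a table $\delta^*$ with $L_{\delta^*}(s,K)=P(s,K)$ for all $s$ and $K$. It can be computed in time polynomial in $2^n$ and the size of the parity game.
\end{lemma}

\begin{proof}
Write $a^{-1}X=\{\rho\mid a\rho\in X\}$, and define
\[
\delta^*(s,K,a)=K\cup\{i\mid b^{-1}P(s,K)\cap W_i\neq\emptyset\text{ for some }b\neq a\text{ with }b_i=a_i\}.
\]
This is a table, since $P(s,K)$ grows with $K$. With $K'=\delta^*(s,K,a)$, we claim that
\begin{equation}\label{eq:res}
a^{-1}P(s,K)=P(sa,K').
\end{equation}
If $a\rho\in P(s,K)$ and $i\notin K'$, then any $\tau\in P(s,K)\cap W_i$ with $\tau\approx_i a\rho$ must begin with $a$. So the left side is $K'$-closed, and is contained in the right side. Conversely, $P(s,K)\cup aP(sa,K')$ is $K$-closed. For an added play, an agent in $K'\setminus K$ has a witness beginning with some $b\neq a$, and an agent outside $K'$ has one in $aP(sa,K')$. This proves \eqref{eq:res}.

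By induction from \eqref{eq:res}, an agent $i\notin K$ eventually enters the second component of the run on $\rho$ iff there is $\tau\in P(s,K)\cap W_i$ with $\tau\neq\rho$ and $\tau\approx_i\rho$. Hence every $\rho\in P(s,K)$ is accepted. If $\rho$ is accepted, then $P(s,K)\cup\{\rho\}$ is $K$-closed, so $\rho\in P(s,K)$.

To compute $\delta^*$, consider the monotone operator on the finite lattice of tables given by
\[
\Phi(\delta)(s,K,a)=K\cup\{i\mid L_\delta(sb,\delta(s,K,b))\cap W_i\neq\emptyset\text{ for some }b\neq a\text{ with }b_i=a_i\}.
\]
We have shown that $\delta^*$ is a fixpoint. Let $\delta$ be any fixpoint, let $\rho\in L_\delta(s,K)$, and let $i\notin K$. Either $\rho\in W_i$, or $i$ enters the second component at some step. In the latter case, the equation $\delta=\Phi(\delta)$ gives an accepted play in $W_i$ that leaves $\rho$ at this step with the same action of $i$. So $L_\delta(s,K)$ is $K$-closed, and is contained in $P(s,K)$. Since $L_\delta(sb,\delta(s,K,b))=b^{-1}L_\delta(s,K)$, it follows that $\delta=\Phi(\delta)\leq\delta^*$.

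Thus $\delta^*$ is the greatest fixpoint, and is found by iterating $\Phi$ from the largest table. Every step before stabilization deletes an agent from some entry. Each emptiness test concerns a conjunction of parity conditions, once the eventual value of the second component is fixed.
\end{proof}

\subsection{Deciding whether a hopeless belief exists}\label{sec:hopeless}

It remains to recognize the supported sets. Fix $F$ and $i\in F$. Let $\Aut$ be the automaton of Lemma~\ref{lem:aut} for $P=P(s_0,F)$.

Let $H$ be the set of states from which $i$ has a hopeless belief when the others are unrestricted. Regard the other agents as a single player. By Kuhn's theorem \cite{Aumann}, beliefs of $i$ induce the same distributions on plays as behaviour strategies of that player. So $H$ is that player's almost-sure winning region for the complement of $W_i$. In a concurrent parity game of size $z$ with $k$ priorities, this region is computable in time $z^{O(k)}$ \cite{CdAH}, which is doubly exponential here. An action $b$ of the other agents is \emph{safe} at $s$ if $s(a_i,b)\in H$ for every $a_i\in\Acts_i(s)$.

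For a belief on $R[F]_{-i}$, the strategy of each $j\notin F$ must be compatible with some play in $P\cap W_j$. Such a play may be winning for $i$, and the belief must then make it impossible for $i$ to guess. Call a play \emph{evasive} if its run in $\Aut$ takes each of two transitions infinitely often, where these transitions leave the same state and contain different actions of $i$.

\begin{lemma}\label{lem:hopeless}
Agent $i$ has a hopeless belief on $R[F]_{-i}$ iff $s_0\in H$ and there are a profile $\beta\in\Sigma_{-i}$ and plays $\rho_j\in P\cap W_j$, for $j\notin F$, such that
\begin{enumerate}
\item[(a)] $\rho_j$ is compatible with $\beta_j$;
\item[(b)] the action of $\beta$ is safe at every prefix of $\rho_j$ that is compatible with $\beta$;
\item[(c)] if $\rho_j$ is compatible with $\beta$, then $\rho_j$ is evasive or $\rho_j\notin W_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
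Let $\mu$ be a hopeless belief on $R[F]_{-i}$. Clearly $s_0\in H$. If a history is compatible with the random profile with positive probability, then it ends in $H$: agent $i$ can follow this history, so the conditional belief is hopeless from its last state. There are countably many histories. So, for almost every $\beta$, all histories compatible with $\beta$ end in $H$, and $\beta$ acts safely at all of them.

A play that is not evasive is compatible with a strategy of $i$ that follows a fixed history and then chooses its action as a function of the state of $\Aut$. Countably many strategies suffice for all such plays, and each of them wins with probability $0$. So, for almost every $\beta$, every play in $W_i$ compatible with $\beta$ is evasive. Choose $\beta\in R[F]_{-i}$ with both properties, and obtain the plays $\rho_j$ from Lemma~\ref{lem:plays}.

For the converse, choose $m$ so large that the following hold. Distinct plays among the $\rho_j$ have distinct prefixes of length $m$. If $\rho_j$ is incompatible with $\beta$, so is its prefix of length $m$. From time $m$ on, the run on each $\rho_j$ uses only \emph{recurring} transitions, that is, those it uses infinitely often.

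Replace each evasive $\rho_j$ that is compatible with $\beta$ by a random play $\rho'_j$. This play has the same first $m$ steps, and then performs a uniform random walk on the recurring transitions of $\rho_j$. Equal plays receive the same replacement. For the remaining $j$, put $\rho'_j=\rho_j$. The recurring transitions form a strongly connected graph, so the walk almost surely uses all of them infinitely often. Hence $\rho'_j\in P\cap W_j$ almost surely.

Call a history $h$ \emph{guided} if it is a prefix of some $\rho'_j$ and its first $\min(|h|,m)$ steps are compatible with $\beta$. The guided histories are closed under prefixes. Define a random profile $\beta'$ as follows.
\begin{itemize}
\item At a guided history of length less than $m$, it acts as $\beta$. At a longer guided history, or one of length $m$, it follows the unique play $\rho'_j$ extending that history. All these actions are safe by (b).
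\item A minimal unguided history that is compatible with these choices therefore ends in $H$. (If it is the empty history, use $s_0\in H$.) From there on, $\beta'$ follows an independent sample from a hopeless belief for that state.
\item At all remaining histories it acts as $\beta$.
\end{itemize}
If $\rho_j$ is compatible with $\beta$, then $\rho'_j$ is compatible with $\beta'$. Otherwise $\beta'$ agrees with $\beta$ at all prefixes of $\rho'_j=\rho_j$. In both cases $\rho'_j$ is compatible with $\beta'_j$, so $\beta'\in R[F]_{-i}$ almost surely. By Lemma~\ref{lem:plays} this set is analytic, hence universally measurable. The law of $\beta'$ is therefore a belief on $R[F]_{-i}$.

Finally, fix a strategy $\alpha$ of $i$. If the outcome leaves the guided histories, $i$ almost surely loses, by the second item. Otherwise the outcome is some $\rho'_j$ with $\rho_j$ compatible with $\beta$. If $\rho_j$ is not evasive, $i$ loses by (c). If it is evasive, the walk almost surely returns infinitely often to a state where it can choose two different actions of $i$. At each visit, the conditional probability that it disagrees with $\alpha$ is bounded below by a positive constant. So $\rho'_j$ is compatible with $\alpha$ with probability $0$, and the belief is hopeless.
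\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The condition of Lemma~\ref{lem:hopeless} can be tested with an automaton that reads, in parallel, the plays $\rho_j$ and the actions of $\beta$ at their prefixes. For each $j$ it stores a state of $\Aut$ and whether the prefix is still compatible with $\beta$. It also stores which prefixes coincide, and requires the actions of $\beta$ to coincide there. Conditions (a) and (b) restrict its transitions. For each $j$, we enumerate the eventual second component in $\Aut$ and the way in which (c) is satisfied, including the two transitions in the evasive case. What remains is a conjunction of parity conditions. The number of cases and the size of the automaton are at most $|\Aut|^{O(n)}2^{O(n^2)}$, where $|\Aut|$ counts transitions.

We can therefore test every $F$ and find the largest supported set in doubly exponential time. Lemmas~\ref{lem:F}--\ref{lem:aut} give the description of $P$ and $R$. Both decision problems reduce to emptiness tests on a product of $\Aut$, with the given transducer or with a B\"uchi automaton for the negated formula.

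For hardness, we use the 2EXPTIME-complete problem of deciding whether agent 1 has a winning strategy in a two-agent turn-based game with an LTL goal \cite{Rosner}. Add an initial step at which agent 1 may resign and lose, and let agent 2 win every play. The family $(\BR(\Sigma)_1,\Sigma_2)$ has nonempty components and is a fixpoint of $\BR$, so $R_2=\Sigma_2$. By \eqref{eq:br}, resigning is rationalizable iff agent 1 has a hopeless belief. If agent 1 has a winning strategy, there is no such belief. Otherwise, by determinacy, agent 2 has a strategy that makes agent 1 lose, and the point mass on it is hopeless. Resigning is rationalizable iff some rationalizable outcome resigns, so both problems are hard.
\end{proof}

\subsection{A game with draws}\label{sec:game}

A \emph{probabilistic automaton} has a nonempty alphabet $\Gamma$, states $1,\ldots,d$, a rational initial distribution $\iota$, a rational stochastic matrix $T_x$ for each $x\in\Gamma$, and a set $\Acc$ of accepting states. It accepts $y_1\cdots y_k$ with the probability that $\iota T_{y_1}\cdots T_{y_k}$ gives to $\Acc$. It is undecidable whether some word is accepted with probability at least $1/2$ \cite{Paz,GO}. From such an automaton we construct a game and a memoryless strategy $\alpha^*$ of agent 1.

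The construction uses three levels of reasoning. Agent 2 spells out a word, and at each position holds a card that it shows only if agent 1 probes. At the first level, a rational agent 1 must keep some chance of not losing. At the second, agent 2 must believe that agent 1 has kept such a chance, and this imposes an inequality on its cards. At the third, agent 1 can rationally refrain from probing only if it believes that the cards form a random run of the automaton, read backwards, that accepts with probability at least $1/2$.

\paragraph{Cards and tests.}
Add two markers $\first$ and $\last$ to the alphabet. Let $T_\last$ be the matrix with every row equal to $\iota$, and let $L$ be a common denominator of all matrix entries. For $x\in\Gamma\cup\{\last\}$, choose a function $t_x$ such that $t_x(q,r)$ has distribution $T_x(q,\cdot)$ when $r$ is uniform in $\{1,\ldots,L\}$. Put $t_\first(q,r)=0$.

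A \emph{card} is a triple $c=(\varepsilon,q,r)$ with $\varepsilon=\pm1$, $1\leq q\leq d$ and $1\leq r\leq L$. Define
\[
\vin(c)=\varepsilon q,\qquad \vout_x(c)=\varepsilon\, t_x(q,r).
\]
The \emph{tests for $x$} are the following functions from cards to $\{-1,0,1\}$:
\begin{itemize}
\item the zero function;
\item the difference of indicator functions $1_c-1_{c'}$, for any two cards with the same $q$;
\item for $x=\first$ only, the function that is $-1$ if $q\in\Acc$ and $1$ otherwise.
\end{itemize}
So a distribution on cards gives all tests for $x$ nonpositive expectation iff $(\varepsilon,r)$ is uniform and independent of $q$ and, when $x=\first$, the probability of $q\in\Acc$ is at least $1/2$.

\paragraph{Constants.}
Put $N=2d+2|\Gamma|+2$, and for $-d\leq v\leq d$ let
\[
V(v)=\frac1N+\frac{d+v}{dN^2}.
\]
Then $1\leq NV(v)\leq1+2/N\leq2$. Define $\theta=1-V(0)$ and
\begin{equation}\label{eq:gamma}
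\gamma_x(c)=\begin{cases}
NV(\vout_x(c))-V(\vin(c))-2|\Gamma|/N & \text{if }x\neq\last,\\
NV(\vout_x(c))-1 & \text{if }x=\last.
\end{cases}
\end{equation}
The bounds on $V$ give $0<\theta<1$ and $0\leq\gamma_x(c)\leq1$. Let $M$ be a common denominator of these numbers.

\paragraph{The game.}
To \emph{end with} $(v_1,v_2)$ is to move to an absorbing state with these payoffs. A play that does not end pays $-1$ to both agents.

Some actions of agent 1 carry a \emph{number}, and each of these is either \emph{lucky} or \emph{unlucky}. At a state with numbered actions, agent 2 can make a \emph{bet} $(j,j')$, for any two distinct numbers in use there. A bet against a numbered action ends the game. Agent 2 receives $1$ if the number is $j$, receives $-1$ if it is $j'$, and receives $0$ otherwise. Agent 1 receives $1$ if its action is lucky and $-1$ otherwise. The nonabsorbing states are as follows, with $x\in\Gamma\cup\{\first,\last\}$.

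\begin{description}
\item[$\st{root}$] (the initial state). Agent 1 quits or enters. Agent 2 quits, or chooses $\st{side}$ or $\st{main}_\first$. If anyone quits, the game ends, paying $0$ to each agent who quit and $-1$ to an agent who did not. Otherwise it moves to the state chosen by agent 2.

\item[$\st{side}$.] Agent 1 has the numbered actions $1,\ldots,M$, where $j$ is lucky iff $j\leq\theta M$. Agent 2 must bet.

\item[$\st{main}_x$.] Agent 1 has the unlucky numbered actions $1,\ldots,N$, and two lucky actions $1^*,2^*$ with numbers $1,2$. Agent 2 bets or passes. If it passes, then:
\begin{itemize}
\item action $1$, called \emph{go}, leads to $\st{choice}$ if $x\neq\last$, and ends with $(0,0)$ if $x=\last$;
\item action $2$, called \emph{probe}, leads to $\st{show}_x$;
\item actions $3,\ldots,N$ end with $(-1,0)$, and actions $1^*,2^*$ end with $(-1,-1)$.
\end{itemize}

\item[$\st{choice}$.] Agent 1 has a single action. Agent 2 picks $x\in\Gamma\cup\{\last\}$, and the game moves to $\st{main}_x$.

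\item[$\st{show}_x$.] Agent 1 plays a test for $x$, or a pair $(c,j)$ of a card and a number $1\leq j\leq M$. The pair is lucky iff $j\leq\gamma_x(c)M$. Agent 2 bets or shows a card. A pair $(c,j)$ ends with $(-1,0)$ against the card $c$, and with $(-1,-1)$ against any other card. A test $f$ ends with $(f(c),-1)$ against a card $c$, and with $(1,-1)$ against a bet.
\end{description}

The strategy $\alpha^*$ enters, plays the unlucky action $M$ at $\st{side}$, plays go at every $\st{main}_x$, and plays the zero test at every $\st{show}_x$.

\subsection{Correctness of the reduction}\label{sec:correct}

Each agent can secure $0$ by quitting. We use the following consequence twice.
\begin{quote}
$(*)$ If a best response to a belief is compatible with no play that pays its agent $1$, then it receives $0$ almost surely, and every strategy of that agent has expected payoff at most $0$.
\end{quote}

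A \emph{script} is a sequence $(x_0,c_0),\ldots,(x_\ell,c_\ell)$ of letters and cards with $x_0=\first$, $x_\ell=\last$ and all other $x_k$ in $\Gamma$. Agent 2 \emph{follows} the script if it chooses $\st{main}_\first$, passes at every main state it reaches, picks $x_1,\ldots,x_\ell$ in turn, and shows $c_k$ if probed at \emph{position $k$}, the visit to $\st{main}_{x_k}$ after $k$ choices. No play compatible with such a strategy pays agent 2 the value $1$. The \emph{surplus} of the script is
\[
\Delta=\sum_{k<\ell}N^{-k}\bigl(\vout_{x_{k+1}}(c_{k+1})-\vin(c_k)\bigr).
\]
The differences in this sum are integers of absolute value at most $2d<N-1$. The first nonzero term therefore outweighs all later ones, so $\Delta=0$ only if all the differences vanish.

\begin{lemma}\label{lem:surplus}
If $\beta\in R^2_2$ follows a script, then the script has nonnegative surplus.
\end{lemma}

\begin{proof}
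Let $\beta$ be a best response to a belief on $R^1_1$, and let $\alpha$ be distributed according to this belief. Call a play \emph{good} if it pays agent 1 at least $0$. Every strategy in $R^1_1$ is compatible with a good play, since otherwise quitting would be strictly better against every belief.

By $(*)$, $\beta$ receives $0$ almost surely. So, almost surely, $\alpha$ enters and plays no starred action against $\beta$, and if it probes at position $k$ it then plays a pair $(c_k,j)$.

Agent 2 could deviate from $\beta$ by betting at $\st{side}$, at any position of the script, or after any probe. It could also pick another letter at a visit to $\st{choice}$ and bet at the resulting main state. In each case its payoff remains $0$ almost surely on the plays that do not reach the bet. The bets $(j,j')$ and $(j',j)$ have opposite payoffs, and by $(*)$ neither has positive expectation. Hence at each of these histories the number played by $\alpha$ is uniform, conditional on the history being compatible with $\alpha$. In particular, position $k$ is reached with probability $N^{-k}>0$.

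Let $g_k$ be the probability, conditional on reaching position $k$, that $\alpha$ is compatible with a good play through position $k$. A good play through $\st{side}$ is compatible with $\alpha$ with probability $\theta$. So $\theta+g_0\geq1$, that is, $g_0\geq V(0)$.

At any main state, the actions $3,\ldots,N$ allow no good play. Given a probe at position $k$, there is a compatible good play through that position with probability $\gamma_{x_k}(c_k)$. Given go at position $k<\ell$, there is one through position $k+1$ with probability $g_{k+1}$, and one through each of the $|\Gamma|$ other letters with probability at most $2/N$. The union bound gives
\[
Ng_k\leq\gamma_{x_k}(c_k)+g_{k+1}+2|\Gamma|/N\quad(k<\ell),\qquad Ng_\ell\leq\gamma_\last(c_\ell)+1 .
\]
Put $e_k=g_k-V(\vout_{x_k}(c_k))$. By \eqref{eq:gamma}, we have $e_\ell\leq0$ and, for $k<\ell$,
\[
Ne_k\leq g_{k+1}-V(\vin(c_k))=e_{k+1}+\frac{\vout_{x_{k+1}}(c_{k+1})-\vin(c_k)}{dN^2}.
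\]
Thus $e_0\leq\Delta/(dN^3)$. Since $\vout_\first(c_0)=0$, we also have $e_0=g_0-V(0)\geq0$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\alpha^*\in R^3_1$, then some word is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\alpha^*$ be a best response to a belief $\mu$ on $R^2_2$. No play compatible with $\alpha^*$ pays agent 1 the value $1$, so $(*)$ applies. Hence, almost surely, agent 2 chooses $\st{main}_\first$, always passes against $\alpha^*$, and produces a finite sequence $x_0\cdots x_\ell$ ending in $\last$.

For $w=x_0\cdots x_k$, let $E_w$ be the event that this sequence begins with $w$. Agent 1 can deviate by probing after $w$ and playing a test $f$. Outside $E_w$ its payoff remains $0$. Taking $f=0$ shows that, on $E_w$, agent 2 almost surely does not bet after this probe. There are countably many $w$, so agent 2 almost surely follows a script. Write $c_k=(\varepsilon_k,q_k,r_k)$ for its cards. The other tests show that, conditional on any $E_w$ of positive probability, $(\varepsilon_k,r_k)$ is uniform and independent of $q_k$. They also show that $\mu(q_0\in\Acc)\geq1/2$.

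As the sign is uniform and independent of $(q_k,r_k)$, both $\vin(c_k)$ and $\vout_{x_k}(c_k)$ have integral $0$ over $E_w$. The event $k<\ell$ is a disjoint union of events $E_w$ with $|w|=k+1$, and also of events $E_w$ with $|w|=k+2$. So every term of $\Delta$ has expectation $0$, and by dominated convergence so does $\Delta$. By Lemma~\ref{lem:surplus}, $\Delta\geq0$ almost surely. Hence $\Delta=0$ almost surely, and all its differences vanish. Taking absolute values gives
\[
q_k=t_{x_{k+1}}(q_{k+1},r_{k+1})\qquad(k<\ell).
\]

For $w=x_0\cdots x_k$, let $v_w$ be the row vector with entries $v_w(q)=\mu(E_w\text{ and }q_k=q)$. If $w$ does not end in $\last$, the last equation and the conditional uniformity of $r_{k+1}$ give
\[
v_w=\sum_{x\in\Gamma\cup\{\last\}}v_{wx}T_x=\mu(E_{w\last})\,\iota+\sum_{x\in\Gamma}v_{wx}T_x .
\]
Unfold this equation $k$ times, starting at $w=\first$. The remainder has total mass $\mu(\ell>k)$, which tends to $0$. Therefore
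\[
v_\first=\sum_{y_1\cdots y_k\in\Gamma^*}\mu(E_{\first y_1\cdots y_k\last})\;\iota\,T_{y_k}\cdots T_{y_1}.
\]
The weights sum to $1$, and $v_\first$ gives $\Acc$ mass at least $1/2$. So some word $y_k\cdots y_1$ is accepted with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:complete}
If some word is accepted with probability at least $1/2$, then $\alpha^*\in R_1$.
\end{lemma}

\begin{proof}
Write the word as $x_{\ell-1}\cdots x_1$, and put $x_0=\first$ and $x_\ell=\last$. Choose $\varepsilon,r_0,\ldots,r_\ell$ independently and uniformly. Put $q_\ell=1$, and $q_k=t_{x_{k+1}}(q_{k+1},r_{k+1})$ for $k<\ell$. The cards $c_k=(\varepsilon,q_k,r_k)$ give a random script in which
\begin{equation}\label{eq:match}
\vin(c_k)=\vout_{x_{k+1}}(c_{k+1})\qquad(k<\ell).
\end{equation}
Choosing one strategy that follows each script gives a belief $\mu$ with finite support.

Call a strategy of agent 1 \emph{patient} if it enters and plays go all along $x_0\cdots x_\ell$. Call it \emph{hopeful} if it plays a lucky action at some history compatible with it. Let $Z_1$ consist of the patient and the hopeful strategies. Let $Z_2$ consist of the support of $\mu$ and the strategies that bet at some history compatible with them. Since $\alpha^*$ is patient, it suffices to show that $Z\subseteq\BR(Z)$. There are four cases.

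\emph{Hopeful strategies.} Such a strategy receives the maximal payoff $1$ against a strategy that follows the relevant history and then bets. That strategy is in $Z_2$.

\emph{Betting strategies.} Suppose $\beta$ bets $(j,j')$ at a compatible history $h$. It receives $1$ against any strategy that follows $h$ and then plays the number $j$. Such a strategy can be chosen hopeful, because both $\st{side}$ and $\st{main}_\first$ offer lucky actions and $h$ visits only one of them.

\emph{Patient strategies.} These receive $0$ against $\mu$. Any other strategy quits, or receives $-1$, or probes at a fixed position $k$ and plays a fixed test. The pair $(\varepsilon,r_k)$ is uniform and independent of $q_k$, and $q_0\in\Acc$ with probability at least $1/2$. So every test has nonpositive expectation, and patient strategies are best responses.

\emph{The support of $\mu$.} Fix $\beta$ in the support, with its script. By downward induction on $k$, we construct a finitely supported distribution $\nu_k$ on behaviours of agent 1 from position $k$ on, with two properties:
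\begin{enumerate}
\item[(i)] from position $k$, the strategy $\beta$ receives $0$ surely, and no strategy of agent 2 has positive expected payoff;
\item[(ii)] with probability exactly $V(\vout_{x_k}(c_k))$, the behaviour \emph{succeeds}, meaning that it plays go until the end of the script or plays a lucky action at a history compatible with it.
\end{enumerate}
At position $k$, choose uniformly among the actions $1,\ldots,N$. After a probe, play $(c_k,j)$ with $j$ uniform. For $k=\ell$ this completes the definition, and the probability of success is $(\gamma_\last(c_\ell)+1)/N$, as required.

For $k<\ell$, after go, use $\nu_{k+1}$ if agent 2 picks $x_{k+1}$. If it picks another letter, choose uniformly among $1^*,2^*,3,\ldots,N$, which succeeds with probability $2/N$. By \eqref{eq:match}, the success probabilities for the different letters sum to $V(\vin(c_k))+2|\Gamma|/N$, which is at most $1$. Couple the behaviours for the different letters so that their success events are disjoint. Then (ii) follows from \eqref{eq:gamma}.

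The coupling does not affect the expected payoff of agent 2, since each of its strategies picks only one letter here. Every bet faces a uniform number and has expectation $0$, and no other action can pay agent 2 more than $0$. Following the script pays exactly $0$. This proves (i).

Finally, let agent 1 enter, use $\nu_0$ from $\st{main}_\first$, and choose uniformly at $\st{side}$. The distribution $\nu_0$ fails with probability $1-V(0)=\theta$. So we can couple the two choices so that the action at $\st{side}$ is lucky exactly when $\nu_0$ fails. The result is a belief on $Z_1$. Against it, quitting and all bets at $\st{side}$ have expectation $0$. By (i), $\beta$ is a best response.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The game is computable from the automaton, and $R_1\subseteq R^3_1$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\alpha^*$ is rationalizable iff some word is accepted with probability at least $1/2$.
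\end{proof}

The proof shows that membership in $R^k_1$ is also undecidable for every fixed $k\geq3$. It applies equally if beliefs must have finite support, since those of Lemma~\ref{lem:complete} do. It also shows that the decidability in Theorem~\ref{thm:two} is lost if chance moves are allowed. Replace each payoff $v$ by a win with probability $(v+1)/2$. This needs at most one toss of a fair coin, at the end of the play, and preserves best responses.

\subsection{The full language}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
Undecidability follows from Theorem~\ref{thm:three} and the discussion of \eqref{eq:fixed} in Section~\ref{sec:app}.

For win--lose games, we translate into monadic second-order logic on the tree of histories. This tree is regular, so its theory is decidable \cite{Rabin}. A strategy is a labelling of the tree by actions, and hence a tuple of sets. A point is a profile together with a node on its outcome, and a variable can be represented by a point that carries its global state. The semantic clauses of all operators other than $C_G$ are then monadic formulas. The atom $\rat_i$ is definable by Theorem~\ref{thm:two}.

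If $|G|\leq1$, the relation underlying $C_G$ is the identity or some $\sim_j$. If $G$ is nonempty and contains no index $\sigma(i)$, it is determined by a computable relation on the reachable states. In all other cases it is universal. Indeed, two distinct strategic indices connect any two profiles. A strategic index also connects every point to the start of its run, and a nonstrategic index connects the starts of all runs. So $C_G$ is definable as well.
\end{proof}

\section{Conclusions}

Rationalizability is due to Bernheim \cite{Bernheim} and Pearce \cite{Pearce}. We have used the correlated version \cite{BD}, which agrees with theirs for two agents. Lipman \cite{Lipman} showed that infinite games may require transfinite elimination. Apt \cite{Apt} compares the resulting fixpoint definitions, and Zvesper and Apt \cite{ZA} reason about them in a fixpoint language. These works do not concern decision problems for games on graphs. The closest earlier work is by Nakanishi, Takata and Seki \cite{NTS}, who introduce verification of graph games under a qualitative form of common knowledge of rationality and analyze its complexity for memoryless strategies. The strategy space is then finite, as it is in \cite{HM}.

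Berwanger \cite{Berwanger} and Brenguier, Raskin and Sassolas \cite{BRS} give automata constructions for iterated admissibility in turn-based games with $\omega$-regular goals. That procedure removes weakly dominated strategies and stabilizes after finitely many rounds, whereas the one studied here need not. The bound of Theorem~\ref{thm:two} matches the known complexity of verifying pure Nash equilibria with LTL goals \cite{GHW}. In our setting, replacing the equilibrium assumption by common belief in rationality therefore does not raise the complexity class.

Undecidability is known for constrained existence of Nash equilibria, in stochastic games with several players \cite{UW} and for mixed strategies in deterministic concurrent games with three players \cite{BMS}. Forcing probabilities by opposite deviations, and turning inequalities into equalities through a conserved total, are familiar from such proofs. Theorem~\ref{thm:three} has no equilibrium condition linking the beliefs of the agents, and the strategy in question is fixed and memoryless. Its reduction relies instead on the correlation between behaviour at different histories that belief in rationality imposes.

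Several questions remain open. Theorem~\ref{thm:three} concerns strategies, and does not settle verification of rationalizable outcomes with three payoff values. Its games use simultaneous moves, so it also leaves open the turn-based case. Theorem~\ref{thm:two} does not cover hidden actions, or independent beliefs with three or more agents.

\end{document}
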